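\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\cB{{\cal B}}
\def\cL{{\cal L}}
\def\cE{{\cal E}}
\def\one{{\bf 1}}
\def\Prob{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the smoothed complexity of the semismooth Newton method for the projection over the Birkhoff polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semismooth Newton-CG method of Li, Sun and Toh projects random $n\times n$ matrices onto the Birkhoff polytope in a number of iterations that hardly grows with $n$. We prove a bound of this kind for the unmodified method. Let the input be any matrix with bounded entries, perturbed by independent Gaussian noise of any fixed positive variance. With probability tending to one, the method converges linearly from the first step and gains a digit of accuracy every $\exp(O(\sqrt{\log n}))$ iterations. For a pure Gaussian matrix, this number is polylogarithmic in $n$. The order $\sqrt{\log n}$ in the exponent is optimal over the starting points covered by the theorem, and without noise the method may need $\Omega(\sqrt n)$ iterations. The upper bounds hold even though constraint nondegeneracy fails with high probability. They rest on a global error bound with a nearly dimension-free constant, whose proof also shows that the linear system defining the HS-Jacobian of the projector is sparse and well conditioned.
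\end{abstract}

\noindent\textbf{Keywords:} Doubly stochastic matrix, semismooth Newton method, smoothed analysis, error bound, generalized Jacobian

\noindent\textbf{AMS subject classifications:} 90C20, 90C06, 49M15, 68Q25, 60C05.

\section{Introduction}

The Birkhoff polytope $\mathfrak B_n$ consists of the nonnegative $n\times n$ matrices $X$ with $\cB X=\one$, where $\cB X\in\Re^{2n}$ lists the row and column sums of $X$ and $\one$ is the vector of ones. This paper concerns the cost of computing the projection $X^*$ of a matrix $G$ onto $\mathfrak B_n$ through the dual problem
\begin{equation}\label{eq:dual}
\min\Big\{\varphi(y):=\frac12\norm{X(y)}^2-\inprod{\one}{y}\ \Big|\ y\in\Ran(\cB)\Big\},\qquad X(y):=(G+\cB^*y)_+ .
\end{equation}
We denote the solution set of \eqref{eq:dual} by $Y^*$ and put $\gap(y):=\varphi(y)-\min\varphi$. Every $y\in Y^*$ satisfies $X(y)=X^*$.

Building on \cite{QS,ZST}, Li, Sun and Toh \cite{LST} solved \eqref{eq:dual} by a semismooth Newton-CG method called {\sc Ssncg1}. On standard Gaussian matrices, it reached a relative residual of $10^{-15}$ in 13 iterations for $n=1000$ and in 18 iterations for $n=32000$, where the primal problem has a billion variables. Their theory gives global convergence without a rate, and a superlinear local rate under constraint nondegeneracy. Neither statement bounds the number of iterations. Moreover, nondegeneracy fails for large Gaussian matrices (see Remark \ref{rmk:degenerate}).

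Later work has dealt with degeneracy by changing the algorithm. Hu, Im, Li and Wolkowicz \cite{HILW} move each iterate to an equivalent one with a nonsingular Jacobian and obtain local quadratic convergence. Ding, Feng and Li \cite{DFL} develop a globally convergent method of this type for general polyhedra. Their rates are local, and the neighborhoods involved depend on the instance. The projection is also a quadratically regularized optimal transport problem, for which mesh independence of a semismooth Newton method was observed in \cite{LMM}. Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{GNR} proved an explicit error bound for transport problems with a Lipschitz cost and a regular marginal on a Euclidean domain. Our error bound has the same shape as theirs, but a noisy matrix has no such geometry, and the support of its projection is disconnected. Algorithms of a different nature solve convex quadratic flow problems in strongly polynomial time \cite{Vegh}, or to high accuracy in almost linear time \cite{CKL}. We do not seek to improve those running times. Our question is why the Newton method used in practice takes so few steps.

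We answer it in the smoothed model of Spielman and Teng \cite{ST}. Let $G=A+\sigma Z$, where $A$ is an arbitrary matrix with bounded entries, $\sigma>0$ is fixed, and $Z$ has independent standard Gaussian entries. Put
\begin{equation}\label{eq:Lambda}
\Lambda:=(\log n)\exp\big(\norm{A}_\infty\sqrt{\log n}\big).
\end{equation}
Our main result, Theorem \ref{thm:main}, shows that with probability at least $1-2/\Lambda$, Algorithm {\sc Ssncg1} started at zero reaches every tolerance ${\rm tol}\in(0,1)$ within
\[
\Lambda^{O(1)}\log(2/{\rm tol})
\]
iterations. The first factor is $n^{o(1)}$ for every bounded $A$, and it is polylogarithmic for the Gaussian matrices tested in \cite{LST}. The shift, the inexact CG solves and the line search are those of \cite{LST}, with any admissible parameters. To our knowledge, no iteration bound of order $n^{o(1)}$ was known for this method, even for $A=0$. Theorem \ref{thm:lower} shows that both the noise and the exponential factor in \eqref{eq:Lambda} are needed.

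The difficulty is that the solution and the iterates depend on all the entries of $G$, so their supports are not ordinary random graphs. We first show that the dual solutions lie below a deterministic vector, which confines the support of $X^*$ to a sparse graph with independent edges. We then show that $X^*$ is an expander apart from small clusters. For large cuts, this uses a comparison between absent and present edges, an idea that goes back to Aizenman, Kesten and Newman \cite{AKN} in percolation. The iterates are handled by estimates that hold for all dual vectors at once. As in box-constrained Newton methods for matrix scaling \cite{CMTV}, the maximum norm of the step is the key quantity, although here no box is imposed. We also use the classical leave-one-out, Cheeger and level-set truncation arguments.

Section \ref{sec:model} sets up the model. Section \ref{sec:structure} proves the error bound and the conditioning of the HS-Jacobian. Section \ref{sec:newton} analyzes the algorithm, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conclusion} concludes.

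We close with some notation. The rows $i$ and columns $j$ are the $2n$ vertices of a complete bipartite graph with edges $e=ij$. A \emph{line} of a matrix is a row or a column. For $y\in\Re^{2n}$, we write $y_e:=y_i+y_j$, and $y^\sharp$ is $y$ with the signs of its column coordinates reversed. Thus $\Ran(\cB)=\{y\mid\inprod{\one}{y^\sharp}=0\}$. The norms $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise. For a vertex set $S$, $\one_S$ is its indicator and $\partial S$ is the set of edges leaving it. For a nonnegative matrix $W$, we put $W(\partial S):=\sum_{e\in\partial S}W_e$ and define the Laplacian $\cL_W$ by
\[
\inprod{f}{\cL_Wf}=\cE_W(f):=\sum_{e=ij}W_e(f_i-f_j)^2 .
\]
An edge set is identified with its $0$-$1$ matrix. We often use the fact that $\lambda(\cL_W+\lambda I)^{-1}$ is doubly stochastic for every $\lambda>0$.

\section{The smoothed model and a regularized dual problem}\label{sec:model}

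Fix $\sigma>0$ and $R_0\ge0$. Throughout, $G=A+\sigma Z$ with $R:=\norm A_\infty\le R_0$, and $n$ is sufficiently large. Put
\[
\ell:=\log n,\qquad h:=\ell^{-1/2},\qquad \beta:=h\log\Lambda=R+h\log\ell,\qquad L:=3\sigma\sqrt\ell+R_0 .
\]
The letter $C$ denotes positive constants depending only on $\sigma$, $R_0$ and, from Section \ref{sec:newton} on, the parameters of the algorithm. The letter $\kappa$ denotes quantities of the form $\Lambda^C$. Both may change from line to line unless they carry a subscript. Note that $\kappa=n^{o(1)}$ and that $\kappa$ absorbs powers of $\ell$. An event is \emph{likely} if it fails with probability at most $n^{-1+o(1)}$, uniformly in $A$.

Let $p(t):=\Prob(\sigma Z_{11}\ge t)$, define $t_0$ by $np(t_0)=1$, and put $t_1:=t_0+\beta$. Then $t_0\sim\sigma\sqrt{2\ell}$. The usual bounds on the Gaussian hazard rate give
\begin{align}
p(t-s)&\le e^{Cs/h}p(t)+n^{-4}&&(t\in\Re,\ 0\le s\le L),\label{eq:T1}\\
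p(t+s)&\le e^{-s/(Ch)}p(t)&&(t\ge t_0/2,\ s\ge0).\label{eq:T2}
\end{align}
In particular, a shift by $O(\beta)$ changes a tail probability by at most a factor $\kappa$, up to a negligible term. For a set $I$ of rows and a set $J$ of columns, let $N_t(I,J)$ count the edges $e\in I\times J$ with $G_e\ge t$. Call a vertex \emph{ordinary} if no entry of $G$ in its line exceeds $t_1$.

\begin{lemma}\label{lem:basic}
It is likely that the following statements hold.
\begin{itemize}
\item[(a)] $\norm G_\infty\le L$, at most $n/4$ entries exceed $t_1$, and $\sum_e(G_e-t_1)_+\le nh$.
\item[(b)] For all $t$, $I$ and $J$,
\[
N_t(I,J)\le\kappa\big(p(t)|I||J|+|I|+|J|\big),\qquad p(t)|I||J|\le\kappa\big(N_t(I,J)+|I|+|J|\big).
\]
\item[(c)] For all $t$ and every vertex $x$, at most $\kappa(np(t)+1)$ vertices $v$ satisfy $G_{xv}\ge t$, and at least $np(t)/\kappa-1$ ordinary vertices do.
\end{itemize}
\end{lemma}
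\begin{proof}
By \eqref{eq:T2}, $\Prob(G_e>t_1)=o(1/n)$, and the sum in (a) has mean $o(nh)$ and variance $o(n)$. A union bound and Chebyshev's inequality give (a). By (a), monotonicity and \eqref{eq:T1}, it suffices to prove (b) and (c) for $t\in h\mathbb Z\cap[-2L,2L]$. If $m$ is the mean of $N_t(I,J)$ and $s=C\ell(|I|+|J|)$, Chernoff's bound gives $m/2-s\le N_t(I,J)\le2m+s$ except with probability $n^{-4(|I|+|J|)}$. A union bound gives (b).

The upper bound in (c) also follows from Chernoff's bound. The lower bound is trivial for $t\ge t_0$. For $t<t_0$, the events $\{G_{xv}\ge t,\ v\text{ is ordinary}\}$ are independent as $v$ varies, and each has probability at least $\Prob(G_{xv}\ge t)/2\ge p(t)/\kappa$. So Chernoff's bound applies again.
\end{proof}

For any $y$, let $E^-(y)\subseteq E(y)\subseteq E^+(y)$ be the sets of edges on which $G_e+y_e$ is at least $h$, $0$ and $-h$, respectively. The next lemma holds for every $y$, however it depends on $G$.

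\begin{lemma}\label{lem:rectangle}
Assume the conclusions of Lemma \ref{lem:basic}. For every $y$ and all nonempty $I,J$, there are a number $t$ and sets $I'\subseteq I$, $J'\subseteq J$, whose sizes are powers of two, such that $y_e\ge-t$ on $I'\times J'$ and
\begin{equation}\label{eq:rectangle}
|E^+(y)\cap(I\times J)|\le\kappa\big(p(t)|I'||J'|+|I|+|J|\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:doubling}
|E^+(y)\cap(I\times J)|\le\kappa\big(|E^-(y)\cap(I\times J)|+|I|+|J|\big).
\end{equation}
\end{lemma}
\begin{proof}
Rank the elements of $I$, and those of $J$, by decreasing value of $y$. The pairs with ranks in $[2^a,2^{a+1})\times[2^b,2^{b+1})$ form one of $O(\ell^2)$ blocks. Choose the block containing the most edges of $E^+(y)$, and let $-t$ be the value of $y_e$ at ranks $(2^a,2^b)$. These edges all have $G_e\ge t-h$. Let $I'$ and $J'$ consist of the first $2^a$ rows and the first $2^b$ columns. Lemma \ref{lem:basic}(b) gives \eqref{eq:rectangle}. Every edge counted by $N_{t+h}(I',J')$ lies in $E^-(y)$, so the same lemma gives \eqref{eq:doubling}.
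\end{proof}

We shall compare two dual vectors $y,y'$ as follows. Put $X=X(y)$, $X'=X(y')$ and $z=(y'-y)^\sharp$. There are $\omega_e\in[0,1]$, vanishing where $X_e=X'_e=0$, such that
\begin{equation}\label{eq:secant}
X'_e-X_e=\omega_e(z_i-z_j),\qquad \big(\cB(X'-X)\big)^\sharp=\cL_\omega z .
\end{equation}
Moreover, $\omega_e|z_i-z_j|\ge\min\{|z_i-z_j|,X_e\}$. Suppose that $\norm X_\infty\le2$, that $0\le f\le1$, and that $f_i-f_j$ lies between $0$ and $z_i-z_j$ on the supports of $X$ and $X'$. An edge-by-edge comparison then gives
\begin{equation}\label{eq:test}
\cE_X(f)\le2\inprod{f}{\cL_\omega z}.
\end{equation}
The same holds with $-z$ in place of $z$.

The set $Y^*$ need not be a singleton, so we first work with the minimizer $y^\rho$ of $\varphi(y)+\frac\rho2\norm y^2$ over $\Re^{2n}$. It is characterized by
\begin{equation}\label{eq:reg}
\cB X(y^\rho)+\rho y^\rho=\one ,
\end{equation}
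and it belongs to $\Ran(\cB)$. This regularization is used only in the proofs.

\begin{lemma}\label{lem:reg}
The map $G\mapsto y^\rho$ is $\rho^{-1/2}$-Lipschitz. If $\norm G_\infty\le L$, then every $y^\rho$ and every element of $Y^*$ has maximum norm at most $5L$, and
\[
\norm{y^{\rho'}-y^\rho}_\infty\le5L(\rho-\rho')/\rho'\qquad(0<\rho'<\rho).
\]
\end{lemma}
\begin{proof}
For two inputs $G,G'$, firm nonexpansiveness of $(\cdot)_+$ and \eqref{eq:reg} give
\[
\norm{X'-X}^2+\rho\norm{y'-y}^2\le\inprod{X'-X}{G'-G},
\]
which proves the first claim. Next let $y\in\Ran(\cB)$ satisfy \eqref{eq:reg} with $\rho\ge0$. If $y_i-y_{i'}>2L$ for two rows, then row $i$ of $X(y)$ dominates row $i'$, strictly wherever the latter is positive. This contradicts \eqref{eq:reg}. The same applies to columns, so all coordinates are within $2L$ of the common mean $m$ of the row coordinates and the column coordinates. If $m<-3L$, then $X(y)=0$ and $y<0$. If $m>3L$, then $X(y)>L$ and $y>0$. Both contradict \eqref{eq:reg}. The last claim follows from $(\cL_\omega+\rho'I)(y^{\rho'}-y^\rho)^\sharp=(\rho-\rho')(y^\rho)^\sharp$.
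\end{proof}

We only use $\rho\le\rho_0:=\ell^{-2}$. When $\norm G_\infty\le L$, the line sums of $X(y^\rho)$ are then within $1/\ell$ of $1$, and in particular lie in $[0.9,1.1]$.

\section{Variational properties of the projector at a perturbed matrix}\label{sec:structure}

\subsection{Expansion of small sets}

Given a constant $K$, call a deterministic vector $c\in\Re^{2n}$ a \emph{$K$-ceiling} if
\begin{align}
\sum_{e\ni x}\Prob(G_e+c_e\ge0)&\le\ell^K&&\text{for every vertex }x,\label{eq:C1}\\
c_e&\le-t_0+K\beta&&\text{for every edge }e.\label{eq:C2}
\end{align}
Its graph $\Gamma:=\{e\mid G_e+c_e\ge-3h\}$ has independent edges. An edge is \emph{heavy} if $G_e+c_e\ge1/100$. A vertex is \emph{heavy} if it meets a heavy edge, and \emph{light} otherwise. The components of the subgraph of $\Gamma$ induced by the heavy vertices are called \emph{clusters}. We write $|S|_\circ$ for the number of light vertices in $S$, and $\norm f_\circ^2$ for the sum of $f_x^2$ over the light vertices. A matrix $X$ \emph{lies under} $c$ if $0\le X\le X(c)$ and its line sums are within $1/\ell$ of $1$.

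For $f\ge0$, define the \emph{trimmed} vector $\bar f$ as follows. It equals $f$ on the light vertices. On a cluster, it is the minimum of $f$ and the largest value of $f$ at a light neighbor of the cluster (zero if there is none). On every edge of $\Gamma$, $\bar f_i-\bar f_j$ lies between $0$ and $f_i-f_j$. In this subsection, constants may depend on $K$.

\begin{lemma}\label{lem:small}
Let $c$ be a $K$-ceiling and $\Delta:=\ell^{K+2}$. There is $\kappa_1$ such that the following statements are likely to hold.
\begin{itemize}
\item[(a)] The degrees of $\Gamma$ are at most $\Delta$, and there are $o(n)$ heavy vertices.
\item[(b)] Every cluster has fewer than $\ell$ vertices, and every vertex has fewer than $\ell$ heavy neighbors. For all $f\ge0$ and $t\ge0$, $|\{\bar f>t\}|\le\ell\,|\{f>t\}|_\circ$.
\item[(c)] If $X$ lies under $c$ and $|S|_\circ\le n/\kappa_1$, then $X(\partial S)\ge|S|_\circ/(2\ell)$.
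\end{itemize}
\end{lemma}
\begin{proof}
Put $q_e=\Prob(e\in\Gamma)$. By \eqref{eq:T1} and \eqref{eq:T2}, we have $q_e\le\kappa/n$, $\sum_{e\ni x}q_e\le C\ell^K$ and $\Prob(e\text{ is heavy})\le e^{-\sqrt\ell/C}q_e$. Chernoff's bound gives (a). Three further properties of $\Gamma$ are likely.

(i) \emph{For a suitable $\kappa_0$, every set of $s\le n/\kappa_0$ vertices spans at most $2s$ edges.} The failure probability is at most
\[
\sum_{5\le s\le n/\kappa_0}\binom{2n}{s}\binom{s^2}{2s}(\kappa/n)^{2s}\le\sum_{5\le s\le n/\kappa_0}(C\kappa^2s/n)^s .
\]

(ii) \emph{Every connected set of $s<\ell^{2/3}$ vertices spans at most $s$ edges.} There are at most $4^s$ rooted plane trees with $s$ vertices. Hence the expected number of subtrees of these sizes with two additional edges is at most $\sum_{s<\ell^{2/3}}2n(4C\ell^K)^s(s^2\kappa/n)^2=n^{-1+o(1)}$.

(iii) \emph{Every connected set of $s\ge\ell^{2/3}$ vertices has at most $s/10$ heavy vertices.} Otherwise, take a minimal set of heavy edges covering its heavy vertices. This is a forest with between $s/20$ and $s$ edges. It extends to a subtree of $\Gamma$ with $m\in[s,2s]$ vertices and at least $m/40$ heavy edges. The expected number of such trees is at most
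\[
\sum_{m\ge\ell^{2/3}}2n(8C\ell^K)^me^{-m\sqrt\ell/C}\le n^{-1}.
\]

Part (b) follows by applying (iii) to a cluster, to a vertex with its heavy neighbors, and to a light vertex with all its adjacent clusters.

For (c), put $\kappa_1=\ell\kappa_0$. Trimming $\one_S$ preserves $|S|_\circ$ and does not increase $X(\partial S)$, so we may assume $|S|\le n/\kappa_0$. Both sides of the inequality are additive over the components of $S$ in $\Gamma$. Thus we may also assume that $S$ is connected and contains a light vertex $x$. If $|S|\ge\ell^{2/3}$, the line sums of its light vertices total at least $0.81|S|$. By (i), edges inside $S$ contribute at most $0.04|S|$ to this total. So $X(\partial S)\ge|S|/2$.

Suppose that $|S|<\ell^{2/3}$. By (ii), all but at most two of the edges at $x$ inside $S$ are bridges of the graph induced on $S$. For such a bridge $e$, let $S_e$ be the side not containing $x$. These sets are disjoint. Subtracting the column sums in $S_e$ from the row sums in $S_e$ shows that
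\[
X_e=\dist(X_e,\mathbb Z)\le X(\partial S_e\cap\partial S)+|S_e|/\ell .
\]
Summing over the edges at $x$ gives $0.9\le0.02+X(\partial S)+\ell^{-1/3}$. Hence $X(\partial S)\ge1/2$.
\end{proof}

We convert expansion into a Poincar\'e inequality by Cheeger's argument. Let $X$ lie under $c$ and let $f\ge0$. Suppose that $X(\partial S)\ge\phi|S|_\circ$ for all subsets $S$ of the support of $f$. Integrating over the level sets of $\bar f^2$ gives
\[
\phi\norm f_\circ^2\le\sum_eX_e|\bar f_i^2-\bar f_j^2|\le\cE_X(f)^{1/2}\big(2.2\,\ell\norm f_\circ^2\big)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:cheeger}
\norm f_\circ^2\le3\ell\phi^{-2}\cE_X(f).
\end{equation}
By Lemma \ref{lem:small}(c), we have in particular
\begin{equation}\label{eq:localP}
\norm f_\circ^2\le12\ell^3\cE_X(f)\qquad\text{if }|\{f>0\}|\le n/\kappa_1 .
\end{equation}
The factor $12\ell^3$ does not depend on $K$. This is what allows the induction in the next proof to close.

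\subsection{Construction of a ceiling}

\begin{proposition}\label{prop:ceiling}
Let $\rho_*:=n^{-1/4}$ and $y=y^{\rho_*}$. There are a constant $K$ and a $K$-ceiling $c$ such that the following is likely: $y\le c$, and for every vertex $x$ at least $\ell^5/8$ vertices $v$ satisfy
\begin{equation}\label{eq:pin}
G_{xv}+c_x+y_v\ge2h .
\end{equation}
The vector $c$ is invariant under every pair of row and column permutations that fixes $A$.
\end{proposition}
\begin{proof}
We decrease $\rho$ from $\rho_0$ to $\rho_*$ and construct a ceiling at each stage. Write $y=y^\rho$ and $X=X(y)$. All statements about rows also hold for columns. We begin with two observations, valid under Lemma \ref{lem:basic}(a).

First, fix a row $i$ and let $y'$ solve the regularized problem with the vertex $i$ and its edges removed. Then $y'$ is independent of row $i$ of $G$. On the remaining vertices, $z=(y'-y)^\sharp$ satisfies
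\begin{equation}\label{eq:cavity}
(\cL_\omega+\rho I)z=-\sum_jX_{ij}\one_{\{j\}} .
\end{equation}
Thus $z\le0$, so $y'_j\ge y_j$ for all columns, and $\norm z_1\le1.1/\rho$. Call a column \emph{displaced} if $y'_j>y_j+h$. For $\rho=\rho_0$, at most $\ell^4$ columns are displaced.

Second, let $c\ge y$ be any vector, and let $a$ and $b$ be its $\lceil n/4\rceil$th largest row and column coordinates. The block $\{c_i\le a\}\times\{c_j\le b\}$ of $X$ has total mass at least $0.4n$. It therefore has more than $n/4$ positive entries, and one of them has $G_e\le t_1$. So $a+b\ge-t_1$. Consequently,
\begin{equation}\label{eq:quantile}
\max_{i,j}\max\{c_i+b,\ a+c_j\}\le-t_0+C\beta\quad\Longrightarrow\quad\max_ec_e\le-t_0+(2C+1)\beta .
\end{equation}

\emph{Step 1: a crude bound at $\rho_0$.} Take $c=y$ in the second observation. The $\lceil n/4\rceil$ columns with the largest $y'_j$ all have $y'_j\ge b$. By independence and Chernoff's bound, it is likely that every row $i$ has at least $\ell^5$ entries above $t_0-C\beta$ in these columns. At least half of them are in columns that are not displaced. Since the row sum of $X$ is at most $1.1$, we get $y_i+b\le-t_0+C\beta$. By \eqref{eq:quantile},
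\[
\max_iy_i+\max_jy_j\le-t_0+C\beta .
\]
Every row of $X$ has a positive entry, so $y_i\ge-\max_jG_{ij}-\max_jy_j$. Averaging over $i$ and using Lemma \ref{lem:basic}(a), we see that the mean of the row coordinates is at least $\max_iy_i-C\beta$. The row and column means are equal. Hence it is likely that $y^{\rho_0}\le(-t_0/2+C\beta)\one$.

\emph{Step 2: improving a bound.} Let $\rho\in[\rho_*,\rho_0]$ and suppose that $y\le\bar c$ is likely. Here either $\bar c$ is a $K'$-ceiling, or $\rho=\rho_0$ and $\bar c$ is the bound of Step 1. We construct a $K$-ceiling with the properties in the proposition, where $K$ does not depend on $K'$. In this step, $\kappa$ and the lower bound on $n$ may depend on $K'$, but $C$ does not. Define
\[
F_i(s,y):=\sum_jp\big(-A_{ij}-s-\min\{y_j,\bar c_j\}\big),\qquad\Phi_i(s):=\Ex F_i(s,y).
\]
Let $s\le\bar c_i+C\beta$. By \eqref{eq:C2} for $\bar c$, each summand is at most $\kappa/n$ and is $\kappa/n$-Lipschitz in $y_j$. Thus $F_i(s,y')=F_i(s,y)+o(1)$ whenever $\norm G_\infty\le L$. By Lemma \ref{lem:reg}, $F_i(s,y)$ is also a $\kappa n^{-3/8}$-Lipschitz function of $Z$. A $D$-Lipschitz function of $Z$ deviates from its mean by more than $1$ with probability at most $2e^{-1/(2D^2)}$ \cite{BLM}. So $|F_i(s,y)-\Phi_i(s)|\le1$ except with probability $n^{-10}$.

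If $y_i\le s$, $y\le\bar c$ and row $i$ of $X$ has a positive entry, then $G_{ij}+s+\min\{y'_j,\bar c_j\}\ge0$ for some $j$. By independence,
\begin{equation}\label{eq:lowtail}
\Prob(y_i\le s)\le\Phi_i(s)+o(1).
\end{equation}
In particular, $\Phi_i(\bar c_i)\ge1/2$. Define $s_i$ by $\Phi_i(s_i)=\ell^5$, and put $c_i:=s_i+3h$. By \eqref{eq:T2} and \eqref{eq:lowtail},
\begin{equation}\label{eq:si}
s_i\le\bar c_i+Ch\log\ell,\qquad\Prob(y_i\le s_i-Ch\log\ell)\le1/4 .
\end{equation}

By the preceding estimates and Chernoff's bound conditional on $y'$, it is likely that every row $i$ has at least $\ell^5/4$ columns with
\begin{equation}\label{eq:nbrs}
G_{ij}+s_i+\min\{y'_j,\bar c_j\}\ge0 .
\end{equation}
We claim that at most $2\ell^4$ of them are displaced. This is known for $\rho=\rho_0$. Otherwise, apply Lemma \ref{lem:small} to $\bar c+Ch(\log\ell)\one$, which is a ceiling with a larger constant. The columns in \eqref{eq:nbrs} are neighbors of $i$ in its graph, so fewer than $\ell$ of them are heavy. Put $f=\min\{(-z-h/2)_+,h/2\}$ and $f_i=0$. The support of $f$ has size at most $2.2/(\rho h)\le n/\kappa_1$. By \eqref{eq:test} and \eqref{eq:cavity}, the edges not meeting $i$ contribute at most $1.1h$ to $\cE_X(f)$, and those meeting $i$ contribute at most $h^2$. By \eqref{eq:localP}, at most $96\ell^3/h\le\ell^4$ light columns are displaced. This proves the claim.

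The columns in \eqref{eq:nbrs} that are not displaced satisfy \eqref{eq:pin}. There are at least $\ell^5/8$ of them, so the bound on the row sum forces $y_i\le c_i$.

It remains to check that $c$ is a ceiling. By \eqref{eq:si} for columns,
\[
\ell^5=\Phi_i(s_i)\ge\frac12\sum_jp(-A_{ij}-s_i-s_j+Ch\log\ell).
\]
With \eqref{eq:T1}, this bounds the sum in \eqref{eq:C1} by $\ell^C$. In particular, $(n/4)p(R-c_i-b)\le\ell^C$, so $c_i+b\le-t_0+C\beta$. Applying \eqref{eq:quantile} at one outcome in the likely events gives \eqref{eq:C2}. The resulting constant $K$ is independent of $K'$.

\emph{Step 3: induction.} Steps 1 and 2 give a $K$-ceiling at $\rho_0$. Given such a ceiling $c$ at $\rho$, let $\rho'=\max\{\rho_*,\rho/(1+h/(5L))\}$. By Lemma \ref{lem:reg}, it is likely that $y^{\rho'}\le c+h\one$, and $c+h\one$ is a $(K+1)$-ceiling. Step 2 gives a $K$-ceiling at $\rho'$. We reach $\rho_*$ after $O(\ell^2)$ stages, and the failure probabilities of the stages add. Each stage respects the symmetries of $A$.
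\end{proof}

From now on, $c$ is this ceiling. The graph $\Gamma$, the light vertices, $\Delta$ and $\kappa_1$ all refer to it.

\subsection{Expansion of large sets}

A cut with half of the vertices on each side may be crossed by only $n/\Lambda^{\Omega(1)}$ edges of $\Gamma$, so a union bound over cuts is not available. We argue instead that a thin cut would be crossed by many pairs which could be made active without moving the cut. Independence then forces many active crossing pairs, in expectation.

\begin{lemma}\label{lem:large}
Let $X=X(y^{\rho_*})$. There is $\chi=1/\kappa$ such that, with probability at least $1-2/\Lambda$, the conclusions of Lemmas \ref{lem:basic} and \ref{lem:small} and of Proposition \ref{prop:ceiling} hold, and
\[
X(\partial S)>\chi n\qquad\text{whenever}\quad\min\{|S|_\circ,|S^c|_\circ\}>n/\kappa_1 .
\]
\end{lemma}
\begin{proof}
Put
\[
\lambda:=\ell^{-6},\qquad\theta:=\frac1{32\Delta\kappa_1},\qquad\nu:=\frac{\theta^4}{16},\qquad\xi:=\frac{\lambda\nu}{16\Delta}.
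\]
We choose $\chi$ last, sufficiently small, and no $\kappa$ below depends on it. To a nonnegative matrix $X$ we associate $Q:=\lambda(\cL_X+\lambda I)^{-1}$ and the vectors $m_x:=\min\{Q(x,\cdot),1/n\}$. We write $Q(x,S)=\sum_{v\in S}Q(x,v)$. By the spectral theorem,
\begin{equation}\label{eq:resolvent}
\norm{f-Qf}^2\le\inprod f{f-Qf}\le\cE_X(f)/\lambda .
\end{equation}
Taking $f=\one_S$ shows that at most $2X(\partial S)/(\lambda t)$ vertices send $Q$-mass at least $t$ to the opposite side of a cut $S$. We say that $X$ \emph{separates} $e=ij$ if $\norm{m_i}_1,\norm{m_j}_1\ge\theta$ and some $S$ satisfies
\[
X(\partial S)\le2\chi n,\qquad Q(i,S^c)\le\nu,\qquad Q(j,S)\le\nu .
\]
It \emph{strongly separates} $e$ if this holds with $2\theta$, $\chi n$ and $\nu/2$ in place of $\theta$, $2\chi n$ and $\nu$. Let $W$ be the sum of $X_e$ over the separated edges if $\norm G_\infty\le L$, and let $W=0$ otherwise.

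\emph{Step 1: we always have $W\le\kappa\chi n$.} Assume $W>0$. Draw separated edges $ij$ and $i'j'$ independently, with probabilities proportional to their weights. Put $o(x,v)=n\inprod{m_x}{m_v}\in[0,1]$. By the Cauchy--Schwarz inequality,
\[
\Ex\big[o(i,i')\,o(j,j')\big]=n^2\norm{\Ex[m_im_j^T]}^2\ge\theta^4/4=4\nu .
\]
So we can fix $ij$ such that the product is at least $2\nu$ with probability at least $2\nu$. Let $S$ be a cut separating $ij$. Since $o(i,i')\le Q(i,S^c)+Q(i',S)$, each such $i'j'$ has $Q(i',S)\ge\nu$. Likewise $Q(j',S^c)\ge\nu$. Hence $i'j'$ either lies in $\partial S$ or has an endpoint sending mass at least $\nu$ across the cut. It follows that $2\nu W\le X(\partial S)(1+2.2/(\lambda\nu))$.

\emph{Step 2: light vertices have $\norm{m_x}_1\ge1/(4\kappa_1)$.} Here we assume the likely events. Let $x$ be light and $q=Q(x,\cdot)$, so that $(\cL_X+\lambda I)q=\lambda\one_{\{x\}}$. The maximum principle on each cluster gives $\bar q=q$. For $t\ge\kappa_1/n$, the vector $f=\min\{(q-t)_+,t\}$ has at most $n/\kappa_1$ positive coordinates, and $\cE_X(f)\le\inprod f{\cL_Xq}\le\lambda t$. By \eqref{eq:localP} and Lemma \ref{lem:small}(b),
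\[
|\{q\ge2t\}|\le12\ell^4\lambda/t .
\]
Summing over dyadic $t$, the mass of $q$ on $\{q\ge2\kappa_1/n\}$ is $O(\ell^5\lambda)\le1/2$. This proves the claim.

Moreover, $x$ has an edge $xv$ of weight at least $1/(2\Delta)$. Row $v$ of the equation $(\cL_X+\lambda I)Q=\lambda I$ gives $Q(v,\cdot)\ge q/(4\Delta)$. Thus both endpoints of this edge have $\norm m_1\ge2\theta$.

\emph{Step 3: a thin cut gives many candidates.} Let $y^{(e)}$ and $X^{(e)}$ solve the regularized problem with the edge $e$ deleted. Call $e$ a \emph{candidate} if
\begin{itemize}
\item the entries of $G$ other than $G_e$ are at most $L$ in absolute value;
\item every line of $X^{(e)}$ has sum at most $1.1$ and at most $\Delta$ positive entries;
\item $|y^{(e)}_e+t_0|\le C_1\beta$, and $X^{(e)}$ strongly separates $e$.
\end{itemize}
This property does not depend on $G_e$. To fix $C_1$, choose $C_2$ so that it is likely that at most $\theta n$ entries of $G$ exceed $t_0+C_2\beta$, and put $C_1=2C_2+K$. Let ${\cal F}$ be the event that all our likely events occur but some $S$ violates the conclusion of the lemma.

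On ${\cal F}$, choose an edge as in Step 2 for each light vertex of $S$. At most $2\Delta\chi n$ of these edges leave $S$, so at least $n/(4\kappa_1)$ distinct ones lie inside $S$. They cover at least $8\theta n$ rows with $\norm m_1\ge2\theta$. Similarly, $S^c$ contains at least $8\theta n$ such columns. Discard the vertices that send more than $\nu/2$ across the cut, of which there are at most $4\chi n/(\lambda\nu)\le\theta n$. Discard also those with an entry of $G$ above $t_0+C_2\beta$. For a remaining row $i$ and column $j$, take positive entries $ij'$ and $i'j$ of $X$. With $y=y^{\rho_*}$,
\[
-t_0+K\beta\ge y_{ij}=y_{ij'}+y_{i'j}-y_{i'j'}\ge-t_0-C_1\beta .
\]
All but at most $\Delta n$ of these pairs $e$ have $X_e=0$, and then $y^{(e)}=y$. So there are at least $\theta^2n^2$ candidates on ${\cal F}$.

\emph{Step 4: activating a candidate.} Condition on all entries except $G_e$, and suppose that $e=ij$ is a candidate. With conditional probability at least $1/(\kappa n)$,
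\[
\xi/2\le G_e+y^{(e)}_e\le\xi .
\]
Assume this, so that $\norm G_\infty\le L$. Write $y,X$ for the solution without $e$, and $y',X'$ for the solution with $e$. Put $w=X'_e$ and $z=(y'-y)^\sharp$. With $\omega$ defined on the other edges,
\[
(\cL_\omega+\rho_*I)z=w(\one_{\{j\}}-\one_{\{i\}}).
\]
We have $w>0$, since otherwise $z=0$ and $w\ge\xi/2$. Thus $w=G_e+y_e-(z_j-z_i)$, and $z_j\ge z_i$ by positive definiteness. Hence
\[
w\le\xi,\qquad\rho_*\norm z_1\le2\xi,\qquad\sum_{e'\ne e}(X'_{e'}-X_{e'})^2\le\inprod z{\cL_\omega z}\le w\xi .
\]
Entries can decrease only on the support of $X$, and the line sums change by at most $2\xi$ in total. So each line changes by at most $4\Delta\xi$ in $1$-norm, and $\norm{X'-X}_1\le2\xi(\sqrt{\Delta n}+1)\le\chi n$. The identity $Q'-Q=Q'(\cL_X-\cL_{X'})Q/\lambda$ shows that each row of $Q$ changes by at most $8\Delta\xi/\lambda=\nu/2$ in $1$-norm. Therefore $X'$ separates $e$.

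We claim that $w\ge1/\kappa$. If $w\le\xi/4$, then $z_j-z_i\ge\xi/4$. With $s=\xi/8$ and a suitable sign, $f=\min\{(\pm z)_+,s\}$ then equals $s$ at some $v\in\{i,j\}$. We have
\[
(f-Qf)_v\ge\inprod{m_v}{s\one-f}\ge2\theta s-\norm z_1/n\ge\theta s .
\]
By \eqref{eq:resolvent} and \eqref{eq:test}, $\theta^2s^2\le\cE_X(f)/\lambda\le2w\xi/\lambda$. This proves the claim.

Combining the four steps, we obtain
\[
\kappa\chi n\ge\Ex W\ge\frac1{\kappa n}\sum_e\Prob(e\text{ is a candidate})\ge\frac n\kappa\,\Prob({\cal F}).
\]
We can therefore choose $\chi=1/\kappa$ so that $\Prob({\cal F})\le1/\Lambda$.
\end{proof}

Let ${\cal G}$ denote the event in Lemma \ref{lem:large}. We now remove the regularization.

\begin{proposition}\label{prop:poincare}
On ${\cal G}$, every $y\in Y^*$ satisfies $y_e\le c_e$ for all $e$. Moreover, if $0$ is a median of $f$ over the light vertices, then
\begin{equation}\label{eq:poincare}
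\norm f_\circ^2\le\kappa\,\cE_{X^*}(f).
\end{equation}
\end{proposition}
\begin{proof}
Let $y=y^{\rho_*}$ and $X=X(y)$. By Lemmas \ref{lem:small}(c) and \ref{lem:large}, $X(\partial S)\ge|S|_\circ/\kappa$ whenever $|S|_\circ\le|S^c|_\circ$. Applying \eqref{eq:cheeger} to the positive and negative parts of $f$ gives \eqref{eq:poincare} with $X$ in place of $X^*$.

The set ${\cal Y}=\{y^\rho\mid0<\rho\le\rho_*\}\cup Y^*$ is connected, because the curve $y^\rho$ is continuous and bounded, and its limit points as $\rho\downarrow0$ lie in the convex set $Y^*$. We show that the continuous function $\max_e(y'_e-c_e)$ takes no value in $(0,h]$ for $y'\in{\cal Y}$. Since it is nonpositive at $y$, the first assertion will follow.

Suppose that $y'\in{\cal Y}$ and $y'_e\le c_e+h$ for all $e$. Then $X(y')$ is supported in $\Gamma$. Add a multiple of $\one^\sharp$ to $y'$, which changes no $y'_e$, so that $z=(y'-y)^\sharp$ has median zero over the light vertices. By \eqref{eq:reg}, $\norm{\cL_\omega z}_\infty\le10\rho_*L$. For $t\ge0$, put $n_t=|\{z>t\}|_\circ$ and $f=\min\{(z-t)_+,h/5\}$. Applying \eqref{eq:test} to $\bar f$ gives
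\[
(h/5)^2\,n_{t+h/5}\le\kappa\cE_X(\bar f)\le\kappa\rho_*\norm{\bar f}_1\le\kappa n^{-1/4}n_t .
\]
Five applications give $n_h<1$. The same holds for $-z$, so $|y'_v-y_v|\le h$ at every light vertex $v$. By \eqref{eq:pin} and Lemma \ref{lem:small}(b), every vertex $x$ now has at least $\ell^4$ neighbors with $G_{xv}+c_x+y'_v\ge h$. The line sums of $X(y')$ are at most $1.1$, so $y'_x\le c_x$, as required.

Thus $X^*$ lies under $c$, and Lemma \ref{lem:small}(c) applies to it. For $y^*\in Y^*$, firm nonexpansiveness gives
\[
\norm{X^*-X}^2\le\rho_*\inprod y{y^*-y}\le100L^2n^{3/4}.
\]
Both matrices are supported in $\Gamma$, so $\norm{X^*-X}_1\le\kappa n^{7/8}\le\chi n/2$. Hence the cut bound in Lemma \ref{lem:large} holds for $X^*$ with $\chi/2$, and \eqref{eq:poincare} follows as before.
\end{proof}

\subsection{An error bound and the HS-Jacobian}

For $y^*\in Y^*$, the identity $\cB X^*=\one$ shows that $\gap(y)$ is the sum, over all edges, of the Bregman distances of $\frac12(\cdot)_+^2$ from $G_e+y^*_e$ to $G_e+y_e$. Evaluating these distances and using $X^*_e\le1$, we get, with $z=(y-y^*)^\sharp$,
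\begin{equation}\label{eq:bregman}
2\gap(y)\ge\norm{X(y)-X^*}^2,\qquad2\gap(y)\ge\sum_eX^*_e\min\{|z_i-z_j|^2,|z_i-z_j|\}.
\end{equation}

\begin{theorem}\label{thm:EB}
On the event ${\cal G}$, which has probability at least $1-2/\Lambda$, the following hold.
\begin{itemize}
\item[(a)] Every line of $X^*$ has at most $\Delta=(\log n)^{O(1)}$ positive entries.
\item[(b)] For every $y\in\Ran(\cB)$,
\begin{equation}\label{eq:EB}
\dist(y,Y^*)^2\le\kappa\,(1+\norm y_\infty)\gap(y).
\end{equation}
\item[(c)] There is $\gamma=1/\kappa$ with the following property. If $\{e\mid X^*_e\ge\gamma\}\subseteq E\subseteq\Gamma$, then one component of $E$ contains all the light vertices, every other component has fewer than $\ell$ vertices, and the nonzero eigenvalues of $\cL_E$ lie in $[1/\kappa,2\Delta]$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) holds because $X^*$ is supported in $\Gamma$.

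(b) Put $B=(1+\norm y_\infty)\gap(y)$. The minimizers of $\varphi$ over $\Re^{2n}$ form the set $Y^*+\Re\one^\sharp$, which is at the same distance from $y$ as $Y^*$. Choose $y^*$ in this set so that $z=(y-y^*)^\sharp$ has median zero over the light vertices. Since $|z_i-z_j|\le2\norm y_\infty+10L$, inequalities \eqref{eq:bregman} and \eqref{eq:poincare} give
\begin{equation}\label{eq:threebounds}
\norm{X(y)-X^*}^2+\cE_{X^*}(z)+\norm z_\circ^2\le\kappa B .
\end{equation}
It remains to adjust $y^*$ on the clusters. For a cluster $U$, consider vectors $\zeta$ on $U$, extended by zero to the light vertices. On each edge $e=ij$ of $\Gamma$ that meets $U$, impose
\begin{equation}\label{eq:system}
\zeta_i-\zeta_j\le X^*_e-G_e-y^*_e,\qquad\text{and also}\quad\zeta_i-\zeta_j\ge0\ \text{ if }X^*_e\ge1/(\ell\Delta).
\end{equation}
These are difference constraints on $U$ and one root, which represents the light vertices. They are satisfied by $\zeta=0$. Let $\nu_U$ be their largest violation by $z|_U$. Then they have a solution within $|U|\nu_U$ of $z|_U$ in each coordinate. Indeed, adding these bounds creates no negative cycle in the constraint graph, since a simple cycle containing a new arc contains at most $|U|$ old arcs. This is the network case of Hoffman's bound \cite{Hoffman}.

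The first constraint in \eqref{eq:system} is violated by at most $|X(y)_e-X^*_e|$ and the second by at most $|z_i-z_j|$, in both cases plus the value of $|z|$ at a light endpoint if there is one. So $\sum_U\nu_U^2\le\kappa B$ by \eqref{eq:threebounds}. Combining the solutions for all clusters gives a vector $\zeta$ with $\norm{z-\zeta}^2\le\kappa B$.

We claim that $\zeta_i=\zeta_j$ on the support of $X^*$. Otherwise, some support edge leaves a set $S=\{x\in U\mid\pm\zeta_x>t\}$ with $t\ge0$. By \eqref{eq:system}, every support edge leaving $S$ has $\zeta_i<\zeta_j$ and weight less than $1/(\ell\Delta)$. Thus $0<X^*(\partial S)<1$. Also, the endpoints in $S$ of these edges are all rows or all columns. So $X^*(\partial S)$ is the absolute difference between the numbers of rows and columns in $S$, which is an integer. This is a contradiction.

It follows that $X(\cdot)$ agrees with $X^*$ on $\Gamma$ along the segment from $y^*$ to $y^*+\zeta^\sharp$. A point $y'$ of this segment with $\max_{e\notin\Gamma}(G_e+y'_e)\le0$ is therefore optimal. By Proposition \ref{prop:poincare}, this maximum is then less than $-3h$. By continuity, the whole segment is optimal. This proves \eqref{eq:EB}.

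(c) Let $f\ge0$ vanish on at least half of the light vertices. By \eqref{eq:poincare} for $\bar f$,
\[
\norm f_\circ^2\le\kappa\big(\cE_E(f)+2\gamma\Delta\ell\norm f_\circ^2\big).
\]
For a small enough $\gamma=1/\kappa$, we conclude that \eqref{eq:poincare} holds with $E$ in place of $X^*$. Hence the light vertices lie in one component, and every other component lies in a cluster.

Now let $f$ be orthogonal to the null space of $\cL_E$. Subtract its median over the light vertices on the large component, and its value at a chosen root on each other component. This does not decrease $\norm f$. Each heavy vertex is joined to a light vertex or a root by a path of at most $\ell$ edges of $E$, all meeting its cluster. Each edge and each light vertex is used by at most $\ell$ such paths. Therefore $\norm f^2\le\kappa\cE_E(f)$. The upper bound on the eigenvalues follows from the degree bound.
\end{proof}

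\begin{remark}\label{rmk:HS}
Let $\Xi$ set the entries outside the support of $X^*$ to zero. By \cite[Proposition 3]{LST}, the HS-Jacobian of the projector at $G$, a generalized Jacobian in the sense of Han and Sun \cite{HS}, is
$\Xi-\Xi\cB^*(\cB\Xi\cB^*)^\dagger\cB\Xi$.
Up to the sign change $\sharp$, the matrix $\cB\Xi\cB^*$ is the Laplacian of the support. By Theorem \ref{thm:EB}(a) and (c), unpreconditioned CG applies the HS-Jacobian to a matrix of unit norm, with error at most ${\rm tol}$, in $n\Lambda^{O(1)}\log(2/{\rm tol})$ operations.
\end{remark}

\begin{remark}\label{rmk:degenerate}
The nondegeneracy condition of \cite[Theorem 3]{LST} says that the support of $X^*$ is connected (see also \cite{HILW}). It fails with probability tending to one. Indeed, with such probability the largest entry $G_{ij}$ is $(2+o(1))\sigma\sqrt\ell$, while the other entries in its row and column are at most $(\sqrt2+o(1))\sigma\sqrt\ell$. If $X^*_{ij}<1$, there are other positive entries $ij'$ and $i'j$. For $y\in Y^*$, Proposition \ref{prop:poincare} then gives $y_{ij}=y_{ij'}+y_{i'j}-y_{i'j'}\ge-(\sqrt2+o(1))\sigma\sqrt\ell$, so that $X^*_{ij}>1$. Hence $X^*_{ij}=1$, and $ij$ is an isolated edge.
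\end{remark}

\section{Global convergence rate of the semismooth Newton-CG method}\label{sec:newton}

We recall the algorithm of \cite{LST}. We assume exact arithmetic, and the algorithm stops if the gradient vanishes.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Ssncg1}} \cite{LST}.\\[4pt]
Fix $\mu\in(0,1/2)$, $\bar\eta,\tau_1,\tau_2,\delta\in(0,1)$, $\tau\in(0,1]$ and $y^0\in\Ran(\cB)$. For $k=0,1,\ldots$:
\begin{description}
\item[Step 1.] Put $g=\nabla\varphi(y^k)$, $\varepsilon=\tau_1\min\{\tau_2,\norm g\}$ and $H=\cB\,{\cal U}\cB^*+\varepsilon I$, where ${\cal U}$ sets the entries outside $E(y^k)$ to zero. Run CG from zero on $Hd=-g$ until $r:=Hd+g$ satisfies $\norm r\le\min\{\bar\eta,\norm g^{1+\tau}\}$.
\item[Step 2.] Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\ldots\}$ with $\varphi(y^k+\alpha d)\le\varphi(y^k)+\mu\alpha\inprod gd$.
\item[Step 3.] Put $y^{k+1}=y^k+\alpha_kd$.
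\end{description}}}
\medskip

Write $\norm d_H^2=\inprod d{Hd}$. The zero vector never passes the test in Step 1. So $d$ minimizes $\frac12\norm d_H^2+\inprod gd$ over a Krylov space containing $g$. Hence the iterates stay in $\Ran(\cB)$, and
\begin{equation}\label{eq:CG}
-\inprod gd=\norm d_H^2\ge\frac{\norm g^2}{\lambda_{\max}(H)},\qquad\inprod gz\le\norm d_H\norm z_H+\norm z\quad\text{for all }z .
\end{equation}
Also, $(Hz)^\sharp=(\cL_E+\varepsilon I)z^\sharp$ with $E=E(y^k)$. In this section we work on the event ${\cal G}$, and all arguments are deterministic.

We first bound the number of edges outside $\Gamma$ that a short step can activate.

\begin{lemma}\label{lem:count}
For every $y\in\Ran(\cB)$, $|E^+(y)\setminus\Gamma|\le\kappa(1+\norm y_\infty)\gap(y)$.
\end{lemma}
\begin{proof}
Put $B=(1+\norm y_\infty)\gap(y)$. Let $y^*$ be the point of $Y^*$ nearest to $y$, and let $D=\{x\mid|y_x-y^*_x|>h\}$. By \eqref{eq:EB} and \eqref{eq:bregman}, both $|D|$ and $|E^-(y)\setminus\Gamma|$ are at most $\kappa B$. So at most $\kappa B$ edges of $E^-(y)$ meet $D$. Since $y^*_e\le c_e$, every edge of $E^+(y)\setminus\Gamma$ meets $D$. By \eqref{eq:doubling}, at most $\kappa B$ of them have both endpoints in $D$.

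By symmetry, it remains to count the edges $ij\in E^+(y)$ with $i\in D$ and $j\notin D$. Put
\[
b=\max_jy^*_j,\qquad s_i=-y_i-b-2h,\qquad T=\sum_{\text{rows }i\in D}np(s_i).
\]
These edges have $G_{ij}\ge s_i$, so there are at most $\kappa(T+|D|)$ of them by Lemma \ref{lem:basic}(c).

An ordinary column $j$ has a positive entry $i'j$ in $X^*$. Thus $y^*_j\ge-t_1-y^*_{i'}\ge b-C\beta$ by \eqref{eq:C2}. Hence there are $s'_i\in h\mathbb Z\cap[s_i,s_i+C\beta]$ such that $ij\in E^-(y)$ whenever $j\notin D$ is ordinary and $G_{ij}\ge s'_i$. By Lemma \ref{lem:basic}(c), at least $T/\kappa-2|D|$ pairs have $i\in D$, $j$ ordinary and $G_{ij}\ge s'_i$. To count those with $j\in D$, group the rows by the value of $s'_i$, merging the values below $-2L$ and ignoring those above $L$. There are $O(\ell)$ groups, so Lemma \ref{lem:basic}(b) bounds this count by $\kappa(T|D|/n+|D|)$. We obtain
\[
T\le\kappa B+\kappa_2T|D|/n .
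\]
If $|D|\le n/(2\kappa_2)$, then $T\le\kappa B$ and we are done. Otherwise $n\le\kappa B$, and \eqref{eq:doubling} for the whole matrix gives $|E^+(y)|\le\kappa(|E^-(y)|+n)\le\kappa B$.
\end{proof}

The next lemma controls the Newton system in the maximum norm, for any active set.

\begin{lemma}\label{lem:sup}
Let $E=E(y)$ for some $y$, and let $0<\varepsilon\le1$. If $F$ is supported in $E$ and $\norm F_\infty\le1$, then the solution of $(\cL_E+\varepsilon I)q=(\cB F)^\sharp$ satisfies $\norm q_\infty\le\kappa/\varepsilon$.
\end{lemma}
\begin{proof}
For $s\ge0$, let $S_s=\{q>s\}$ and $m_s=|E\cap\partial S_s|$. Summing the equation over $S_s$ gives
\begin{equation}\label{eq:flux}
\sum_{e\in E\cap\partial S_s}|q_i-q_j|+\varepsilon s|S_s|\le m_s .
\end{equation}
Let $\kappa_3$ be sufficiently large. Among the levels $s\in5\mathbb Z$ with $\kappa_3/\varepsilon\le s<\max q$, call $s$ \emph{regular} if $|S_{s-5}|\le2|S_s|$. All but $O(\ell)$ of these levels are regular.

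Let $s$ be regular and $W_s=\{|q-s|\le2\}$. By \eqref{eq:flux}, $W_s$ spans at least $m_s/2$ edges of $E$, while $|W_s|\le2m_s/\kappa_3$. By Lemma \ref{lem:rectangle}, $W_s$ contains sets $I_s$ and $J_s$, whose sizes are powers of two, such that for some $u_s$,
\[
y_e\ge-u_s\ \text{ on }I_s\times J_s,\qquad p(u_s)|I_s||J_s|\ge m_s/\kappa .
\]
Here $\kappa$ is independent of $\kappa_3$. Define the \emph{type} of $s$ as $(|I_s|,|J_s|,\lfloor\log_2m_s\rfloor)$. There are $O(\ell^3)$ types.

Let $s<s''<s'$ have the same type, and put $u=\max\{u_s,u_{s'}\}$. The minima of $y_e$ over $I_s\times J_{s'}$ and $I_{s'}\times J_s$ have the same sum as the minima over $I_s\times J_s$ and $I_{s'}\times J_{s'}$. So $y_e\ge-u$ on one of the first two rectangles. By Lemma \ref{lem:basic}(b) and the choice of $\kappa_3$, this rectangle contains at least $m_{s''}/\kappa$ edges of $E$. They all lie in $\partial S_{s''}$ and have $|q_i-q_j|\ge s'-s-4$. By \eqref{eq:flux} at $s''$, $s'-s\le\kappa$. Each type therefore occurs at most $\kappa$ times, and $\max q\le\kappa/\varepsilon$. Replacing $F$ by $-F$ bounds $\min q$.
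\end{proof}

Near the solution set, the shift $\varepsilon$ tends to zero and $H$ is nearly singular. The next proof shows that the gradient is exactly orthogonal to the nearly singular directions.

\begin{lemma}\label{lem:local}
There is $\gamma_0=1/\kappa$ with the following properties. If $\gap(y^k)>\gamma_0$, then $\varepsilon\ge1/\kappa$. If $\gap(y^k)\le\gamma_0$, then $\norm{y^k}_\infty\le5L+1$ and $\gap(y^{k+1})\le(1-1/\kappa)\gap(y^k)$.
\end{lemma}
\begin{proof}
Write $y=y^k$ and $D=\dist(y,Y^*)$. By \eqref{eq:EB} and convexity,
\[
D^2\le\kappa(1+D)\gap(y),\qquad\gap(y)\le\norm gD .
\]
If $\norm g$ is below a suitable $1/\kappa$, these inequalities give $D\le\kappa\norm g$ and $\gap(y)\le\kappa\norm g^2$. This proves the first claim for any choice of $\gamma_0=1/\kappa$.

Let $\gap(y)\le\gamma_0$, with $\gamma_0$ sufficiently small. Then $D^2\le\kappa\gap(y)$, and so $\gap(y)\le\kappa\norm g^2$. The set $E=E(y)$ satisfies the hypothesis of Theorem \ref{thm:EB}(c), and $\norm g\le2\Delta D$ by \eqref{eq:secant}. The sum of $g^\sharp$ over a component of $E$ is its number of columns minus its number of rows. On a small component, this integer has absolute value at most $\sqrt\ell\norm g<1$, so it is zero. The total sum is zero, so the sum over the large component is zero too.

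Thus $g^\sharp\in\Ran(\cL_E)$, and the same holds for the whole Krylov space. By Theorem \ref{thm:EB}(c), $\norm d^2\le\kappa\norm d_H^2$, and hence $\norm d\le\kappa\norm g\le h/2$. Only edges of $\Gamma$ are active between $y$ and $y+d$. For $\alpha\le1$, it follows that
\[
\varphi(y+\alpha d)\le\varphi(y)-\alpha\norm d_H^2+\alpha^2\Delta\norm d^2 .
\]
So $\alpha_k\ge1/\kappa$. Finally, \eqref{eq:CG} gives $\norm d_H^2\ge\norm g^2/(2\Delta+1)\ge\gap(y)/\kappa$.
\end{proof}

\begin{lemma}\label{lem:bounded}
For all $k$, $\norm{y^k}_\infty\le\kappa(1+\norm{y^0}_\infty)^2$.
\end{lemma}
\begin{proof}
Since the gap is nonincreasing, Lemma \ref{lem:local} lets us restrict attention to the iterations with $\gap(y^k)>\gamma_0$. Write $y=y^k$. The Newton equation reads $H(y+d)=\varepsilon y-\cB\,{\cal U}G+\one+r$. By Lemmas \ref{lem:sup} and \ref{lem:local},
\begin{equation}\label{eq:step}
\norm{y+d-\varepsilon H^{-1}y}_\infty\le\kappa_4 .
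\end{equation}
The matrix $\varepsilon H^{-1}$ does not increase the maximum norm. Therefore
\[
\norm{y^k}_\infty\le M_k:=\norm{y^0}_\infty+L+\kappa_4\sum_{m<k}\alpha_m .
\]

\emph{The initial phase.} Suppose that $\varphi(y)>nM_k^2$, and put $z=y+L\one$. Since $\varphi(-L\one)=2nL$, convexity gives $\inprod gz\ge\varphi(y)/2$. We also have $\norm z^2\le8\varphi(y)$ and $\norm{X(y)}^2\le3\varphi(y)$. By \eqref{eq:doubling}, $|E|\le\kappa\varphi(y)$, and so
\[
\norm z_H^2\le2\norm{X(y)}^2+18L^2|E|+\norm z^2\le\kappa\varphi(y).
\]
Now \eqref{eq:CG} gives $\norm d_H^2\ge\varphi(y)/\kappa$, so that $\varphi(y^{k+1})\le(1-\alpha_k/\kappa)\varphi(y^k)$. Initially, $\varphi(y^0)\le3n^2M_0^2$. Thus the step lengths sum to at most $\kappa\log(3n)+1$ up to the first index with $\varphi(y^k)\le nM_k^2$. Up to that index, $M_k\le M':=M_0+\kappa$. From that index on, $\varphi(y^k)\le nM'^2$.

\emph{A bound in the $1$-norm.} Using $s^2/2\ge2s/n-2/n^2$ and $X(y)_e\ge(y_e)_+-L$, we get
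\[
\varphi(y)\ge\frac1n\sum_e|y_e|-2Ln-2 .
\]
Let $m$ be the common row and column mean of $y$. Then $|y_x+m|\le n^{-1}\sum_{e\ni x}|y_e|$ and $2|m|\le n^{-2}\sum_e|y_e|$. Hence $\norm y_1\le3\varphi(y)+7Ln$. With $M:=400M'^2+100(\kappa_4+L)$, all iterates after the initial phase satisfy $\norm y_1\le Mn/100$.

\emph{An invariant box.} It suffices to show that for such an iterate, $\norm y_\infty\le M$ implies $\norm{y+d}_\infty\le M$. We prove $(y+d)^\sharp\le M$. The lower bound follows by exchanging rows and columns. Put $w=y^\sharp$ and $f=\varepsilon(\cL_E+\varepsilon I)^{-1}w_+$. Then $f\ge0$, $\norm f_1\le Mn/100$, and $(y+d)^\sharp\le f+\kappa_4$ by \eqref{eq:step}.

A row with $w_i\ge M/2$ is adjacent in $E$ to all columns with $w_j\le M/4$, and there are at least $0.96n$ of them. The equation for $f$ at this row gives
\[
f_i\le\frac{M+Mn/100}{0.96n}\le M/4 .
\]
Let $x$ maximize $f$ among the vertices that are not isolated in $E$, and suppose that $f_x>3M/4$. Since $(\cL_Ef)_x\ge0$, we have $w_x\ge f_x$. So $x$ is a column, and its neighbors have $w_i\ge w_x-L\ge M/2$. If its degree is $s\ge1$, then
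\[
f_x\le\frac{\varepsilon M+sM/4}{\varepsilon+s}\le\frac{5M}8,
\]
a contradiction. This settles the vertices that are not isolated.

At an isolated vertex, $d_x=(1+r_x)/\varepsilon\in(0,\kappa_4]$. So $w_x$ decreases at an isolated column. At an isolated row, it is below $M/2$ and increases by at most $\kappa_4$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $\sigma>0$, $R_0\ge0$ and the parameters of Algorithm {\sc Ssncg1}. There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $\norm A_\infty\le R_0$ and $G=A+\sigma Z$, and define $\Lambda$ by \eqref{eq:Lambda}. With probability at least $1-2/\Lambda$, for all $y^0\in\Ran(\cB)$ and all $k\ge0$,
\[
\gap(y^{k+1})\le\Big(1-\frac1N\Big)\gap(y^k),\qquad N:=\big(\Lambda(1+\norm{y^0}_\infty)\big)^C .
\]
Moreover, for every ${\rm tol}\in(0,1)$, both $\norm{X(y^k)-X^*}$ and $\norm{\nabla\varphi(y^k)}$ are at most ${\rm tol}$ once $k\ge N\log(2/{\rm tol})$. For $y^0=0$, we have $N=\exp(O(\sqrt{\log n}))$, and $N=(\log n)^C$ if $A=0$.
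\end{theorem}
\begin{proof}
In this proof, $\kappa$ may include powers of $1+\norm{y^0}_\infty$. Write $y=y^k$. By Lemma \ref{lem:local}, we may assume that $\gap(y)>\gamma_0$, so that $\varepsilon\ge1/\kappa$. By Lemma \ref{lem:bounded} and \eqref{eq:step}, $\norm y_\infty$ and $\norm d_\infty$ are at most $\kappa$. For any $z$ with $\norm z_\infty\le\kappa$, Lemma \ref{lem:count} gives
\begin{equation}\label{eq:curvature}
\sum_{e\in E^+(y)}z_e^2\le2\Delta\norm z^2+4\norm z_\infty^2\,|E^+(y)\setminus\Gamma|\le\kappa\big(\norm z^2+\gap(y)\big).
\end{equation}

Take $z=y-y^*$, with $y^*$ the nearest point of $Y^*$. By \eqref{eq:EB} and \eqref{eq:curvature}, both $\norm z^2$ and $\norm z_H^2$ are at most $\kappa_5\gap(y)$. By \eqref{eq:CG},
\[
\gap(y)\le\inprod gz\le(\norm d_H+1)\sqrt{\kappa_5\gap(y)} .
\]
If $\gap(y)\ge4\kappa_5$, it follows that
\begin{equation}\label{eq:decrement}
\norm d_H^2\ge\gap(y)/\kappa .
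\end{equation}
If $\gap(y)<4\kappa_5$, then Lemma \ref{lem:count} bounds the degrees of $E(y)$, and hence $\lambda_{\max}(H)$, by $\kappa$. Since $\norm g^2\ge\gap(y)/\kappa_5$, \eqref{eq:CG} again gives \eqref{eq:decrement}.

If $2\alpha\norm d_\infty\le h$, only edges of $E^+(y)$ are active between $y$ and $y+\alpha d$. Using \eqref{eq:curvature} with $z=d$, the bound $\varepsilon\norm d^2\le\norm d_H^2$, and \eqref{eq:decrement}, we obtain
\[
\varphi(y+\alpha d)\le\varphi(y)-\alpha\norm d_H^2+\frac{\alpha^2}2\sum_{e\in E^+(y)}d_e^2\le\varphi(y)-\alpha(1-\kappa\alpha)\norm d_H^2 .
\]
Therefore $\alpha_k\ge1/\kappa$, and $\varphi$ decreases by at least $\mu\alpha_k\norm d_H^2\ge\gap(y)/\kappa$. This is the claimed rate.

Finally, $\norm{X(y)-X^*}^2\le2\gap(y)$, $\norm{\nabla\varphi(y)}^2\le4n\gap(y)$ and $\gap(y^0)\le Cn^2(L+\norm{y^0}_\infty)^2$. The iteration bound follows after increasing $C$.
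\end{proof}

\section{Lower bounds on the number of iterations}\label{sec:lower}

The shift in Step 1 remains bounded away from zero while the gradient is not small. It then slows down the progress along eigenvectors with small eigenvalues. We use this to show that Theorem \ref{thm:main} fails without noise, and that its dependence on $\norm A_\infty\sqrt{\log n}$ is sharp up to the constant in the exponent.

\begin{theorem}\label{thm:lower}
Fix the parameters of Algorithm {\sc Ssncg1}, and let $n$ be sufficiently large.
\begin{itemize}
\item[(a)] There is a deterministic $G$ with $\norm G_\infty\le1$ for which the algorithm, started at zero, needs $\Omega(\sqrt n)$ iterations to reach $\norm{\nabla\varphi}<1/2$.
\item[(b)] Let $n$ be even and $0<R\le R_0$. Let $A$ equal $R$ on two diagonal blocks of order $n/2$, and $0$ elsewhere. With probability $1-O(1/\log n)$, the input $G=A+\sigma Z$ has a starting point with $\norm{y^0}_\infty=O(\sqrt{\log n})$ from which the algorithm needs at least
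\[
(\log n)^{-C}\exp\big(R\sqrt{\log n}/C\big)
\]
iterations to reach $\norm{\nabla\varphi}<\tau_2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $G_0$ be the identity plus the cyclic shift matrix. Its support is a cycle, whose vertices we number $0,\ldots,2n-1$. The vector $\bar y=-\one/4$ is optimal, and $E(y)$ is this cycle whenever $\norm{y-\bar y}_\infty\le1/5$. Put $m=\lceil n^{3/4}\rceil$ and $f^\sharp_x=\cos(\pi mx/n)$. Then $f\in\Ran(\cB)$, $\norm f=\sqrt n$, and $f$ is an eigenvector of $\cB\,{\cal U}\cB^*$ with eigenvalue $\lambda=2-2\cos(\pi m/n)\sim\pi^2/\sqrt n$.

Starting from $\bar y+f/5$, CG is exact after one step. The iterates are $\bar y+s_kf$, where
\[
s_0=1/5,\qquad s_{k+1}=s_k\Big(1-\frac{\alpha_k\lambda}{\lambda+\varepsilon}\Big).
\]
While $s_k\ge1/10$, the gradient norm is $s_k\lambda\sqrt n\ge1/2$, and so $\varepsilon\ge\tau_1\min\{\tau_2,1/2\}$. This lasts for $\Omega(\sqrt n)$ iterations. The run on $G=G_0+\cB^*(\bar y+f/5)$ from zero is a translate of this run, and $\norm G_\infty\le0.9$.

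(b) The symmetries of $A$ act transitively on the rows and on the columns. By Proposition \ref{prop:ceiling}, $c_e$ has the same value on all edges. By \eqref{eq:C1}, an edge inside a block belongs to $\Gamma$ with probability at most $C\ell^K/n$. By \eqref{eq:T2}, this probability is smaller by a factor $e^{-R\sqrt\ell/C}$ for an edge between the blocks. Let $S$ be the vertex set of the first block. By Markov's inequality, with probability $1-O(1/\ell)$ the event ${\cal G}$ occurs and
\[
|\Gamma\cap\partial S|\le n\ell^{K+1}e^{-R\sqrt\ell/C}.
\]

Choose $y^*\in Y^*$ and put $y^0=y^*+h(\one_S-\one_{S^c})^\sharp\in\Ran(\cB)$. This changes $y_e$ only on $\partial S$, and there by $\pm2h$. Hence $\gap(y^0)\le2h^2|\Gamma\cap\partial S|$. By Theorem \ref{thm:EB}(c), $(y-y^*)^\sharp$ is constant on the light vertices for every $y\in Y^*$. Since only $o(n)$ vertices are heavy, $\dist(y^0,Y^*)\ge h\sqrt n$.

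Let $k$ be the first index with $\norm{\nabla\varphi(y^k)}<\tau_2$. By \eqref{eq:EB}, convexity and Lemma \ref{lem:bounded}, $\dist(y^k,Y^*)\le\kappa$. So $\norm{y^k-y^0}\ge h\sqrt n/2$. For $m<k$, the shift equals $\tau_1\tau_2$, and the line search gives
\[
\varphi(y^m)-\varphi(y^{m+1})\ge\mu\tau_1\tau_2\norm{y^{m+1}-y^m}^2 .
\]
By the Cauchy--Schwarz inequality, $h^2n/4\le k\gap(y^0)/(\mu\tau_1\tau_2)$. This is the claimed bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the semismooth Newton-CG method of \cite{LST} gains a digit of accuracy every $\exp(O(\sqrt{\log n}))$ iterations on a Gaussian perturbation of any bounded matrix, and every $(\log n)^{O(1)}$ iterations on a Gaussian matrix. These problems are degenerate, but the degeneracy is confined to small clusters, and the rest of the solution is an expander. The same structure makes the linear system of the HS-Jacobian sparse and well conditioned.

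The results are asymptotic, and we have not optimized their exponents, so they do not predict the exact iteration counts reported in \cite{LST}. Those counts suggest that $O(\log n)$ iterations suffice for Gaussian matrices. That bound, and the case of a noise level tending to zero with $n$, remain open.

\end{document}
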